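# A Short Proof of the Fujie–Tamura Theorem on Perfect Bidirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujie and Tamura proved that the semidefinite relaxation $\mathrm{GTH}(B)$ of the generalized stable set problem on a closed (that is, simple and transitive) bidirected graph $B$ is a polytope exactly when $B$ is perfect. The hard step is to show that all facets of $\mathrm{GTH}(B)$ come from bicliques. We give a short, self-contained proof of both statements. It rests on one operation: a vector in a Gram representation is replaced by its orthogonal projection onto a subspace. No semidefinite duality, antiblocker or limit argument is used.

## 1 Introduction

The *generalized stable set problem* is the 0-1 program

$$
\begin{array}{r|lrl}
\text{(GSSP)} & \text{Maximize} & w^Tx & \\
& \text{subject to} & x_i+x_j\le 1 & ((i,j)\in E),\\
& & x_i+(1-x_j)\le 1 & ((i,j)\in A),\\
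& & (1-x_i)+(1-x_j)\le 1 & ((i,j)\in D),\\
& & x_i\in\{0,1\} & (i\in V).
\end{array}
$$

Its constraints are the edges of a bidirected graph $B=(V;E,A,D)$. The case $A=D=\emptyset$ is the stable set problem on an undirected graph $G$, for which Grötschel, Lovász and Schrijver [9] introduced the convex relaxation $\mathrm{TH}(G)$. Fujie and Tamura [5] extended it to a set $\mathrm{GTH}(B)$. For closed $B$ they proved the following generalizations of results in [9]:

(a) All facets of $\mathrm{GTH}(B)$ are given by biclique inequalities.

(b) $\mathrm{GTH}(B)$ is a polytope exactly when $B$ is perfect.

The only proof for bidirected graphs that we know is that of [5], and most of it concerns (a). It first describes $\mathrm{GTH}(B)$ by infinitely many convex quadratic inequalities, using a duality theorem of Fujie and Kojima [4]. A compactness argument finds one that is tight on a given facet, and its quadratic part is shown to have rank one. The edges of $D$ are then removed by reflections, a linear system is solved along a partial order, and the solution is decomposed into biclique inequalities.

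The proofs that we know for undirected graphs also pass through a dual description. The antiblocker of $\mathrm{TH}(G)$ is used in [9] and in Schrijver's book [12, Theorem 67.13], whose argument is adapted in [2, Theorem 23]. Convex quadratic inequalities are used in [6].

In this paper we prove (a) and (b) directly from the definition of $\mathrm{GTH}(B)$. Given Gram vectors for a point on a facet, we try to push one coordinate across the facet by an orthogonal projection. The attempt must fail, and its failure is a linear dependence involving only that vertex and its neighbors. The vectors can be chosen so that the only possible dependence is the equation of the facet. The biclique is then read off from this equation. This replaces all the steps listed above.

The theorems belong to [5], as do the plan of treating facets before vertices and the use of a barycenter in a facet. Gram representations are standard. Our contribution is Lemma 4.1 and its application in Section 4.3.

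Section 2 fixes notation, Section 3 states the results, and Section 4 proves them. Section 5 contains closing remarks.

## 2 Preliminaries

### 2.1 The Generalized Stable Set Problem

Let $n=|V|\ge1$, and let $\mathcal L$ be the vector space of affine functions on $R^V$. It has the basis $1,\ x_i\ (i\in V)$. Points of $R^V$ are denoted by $z$.

The *literals at* a vertex $i$ are the functions $x_i$ and $1-x_i$. For a literal $a$ we put $\bar a=1-a$. Each edge of $B$ is a constraint $a+b\le1$, with one literal at each of its ends. We then say that $a$ and $b$ *conflict*, and write $a\sim b$. The graph $B$ is *closed* if it is simple and transitive:

- **(S)** There are no loops, and at most one edge joins any two vertices.
- **(T)** If $b\sim a$ and $\bar a\sim c$, then $b\sim c$.

As in [5], we consider only closed bidirected graphs.

A *solution* is a feasible 0-1 point of (GSSP), and $\mathrm{GSTAB}(B)$ is the convex hull of the solutions. A *biclique* is a nonempty set $K$ of pairwise conflicting literals. In [5, 10] it is recorded as the pair $(\{i\mid x_i\in K\},\{i\mid 1-x_i\in K\})$. Its *biclique inequality* is $s_K\ge0$, where

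$$
s_K=1-\sum_{a\in K}a .
$$

These inequalities define $\mathrm{QGSTAB}(B)$. They include the bounds $0\le x_i\le1$ and the edge constraints, so $\mathrm{QGSTAB}(B)$ is a polytope whose 0-1 points are solutions. A closed bidirected graph is *perfect* if $\mathrm{GSTAB}(B)=\mathrm{QGSTAB}(B)$.

We need one fact due to Johnson and Padberg, and include a proof for completeness.

**Theorem 2.1 ([10])** *If $B$ is closed, then $\mathrm{GSTAB}(B)$ has dimension $n$.*

**Proof :** Call a set of literals *consistent* if its members lie at distinct vertices and no two conflict. If such a set has no literal at $j$, then $x_j$ or $\bar x_j$ can be added to it. Otherwise it would contain $b\sim x_j$ and $c\sim\bar x_j$, and (T) would give $b\sim c$. Hence, for every consistent set, there is a solution at which all its members equal $1$.

Fix $j$, and let $N$ be the set of literals that conflict with a literal at $j$. By (S), they lie at distinct vertices other than $j$. The set $\{\bar b\mid b\in N\}$ is consistent, because $\bar b\sim\bar c$ with $b,c\in N$ would, by (T), put $\bar c$ in $N$ alongside $c$. So all members of $N$ vanish at some solution, and changing its $j$-th coordinate gives another solution. Thus the affine hull of the solutions contains a line in every coordinate direction. ■

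### 2.2 The Semidefinite Programming Relaxation

The set $\mathrm{GTH}(B)$ of [5] consists of the points $z\in R^V$ for which there is a symmetric matrix $X$ such that

$$
Y=\begin{pmatrix}1&z^T\\ z&X\end{pmatrix}\succeq O,\qquad
X_{ii}=z_i\ \ (i\in V),\qquad
X_{ij}=\begin{cases}0&((i,j)\in E),\\ z_i&((i,j)\in A),\\ z_i+z_j-1&((i,j)\in D).\end{cases}
\tag{1}
$$

Here $Y\succeq O$ means that $Y$ is positive semidefinite, which is equivalent to $X-zz^T\succeq O$. Being a projection of a convex set, $\mathrm{GTH}(B)$ is convex.

For a nonconstant $f\in\mathcal L$, the inequality $f\ge0$ *defines a facet* of $\mathrm{GTH}(B)$ if it is valid on $\mathrm{GTH}(B)$ and tight at $n$ affinely independent points of $\mathrm{GTH}(B)$.

## 3 Results

The following are Theorems 3.1, 3.3 and 3.4 of [5]. They are proved in Sections 4.2, 4.3 and 4.4.

**Theorem 3.1** *If $B$ is closed, then $\mathrm{GSTAB}(B)\subseteq\mathrm{GTH}(B)\subseteq\mathrm{QGSTAB}(B)$.*

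**Theorem 3.2** *If $B$ is closed and $f\ge0$ defines a facet of $\mathrm{GTH}(B)$, then $f=\gamma s_K$ for some biclique $K$ and some $\gamma>0$.*

**Theorem 3.3** *A closed bidirected graph $B$ is perfect if and only if $\mathrm{GTH}(B)$ is a polytope.*

Since $\mathrm{GSTAB}(B)$ and $\mathrm{QGSTAB}(B)$ are polytopes, Theorems 3.1 and 3.3 also give Corollary 3.5 of [5].

**Corollary 3.4** *For closed $B$, each of the equalities $\mathrm{GTH}(B)=\mathrm{GSTAB}(B)$ and $\mathrm{GTH}(B)=\mathrm{QGSTAB}(B)$ is equivalent to the perfectness of $B$.* ■

The proofs use (1) in vector form. A *representation* of $z\in R^V$ is a linear map $u$ from $\mathcal L$ to a Euclidean space such that

- **(R1)** $\langle u(1),u(g)\rangle=g(z)$ for all $g\in\mathcal L$;
- **(R2)** $u(a)\perp u(b)$ for all literals $a,b$ with $a\sim b$ or $b=\bar a$.

In particular $\|u(1)\|=1$, and every literal $a$ satisfies

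$$
\|u(a)\|^2=\langle u(a)+u(\bar a),\,u(a)\rangle=\langle u(1),u(a)\rangle=a(z).
\tag{2}
$$

**Proposition 3.5** *A point belongs to $\mathrm{GTH}(B)$ if and only if it has a representation.*

**Proof :** A matrix is positive semidefinite exactly when it is a Gram matrix, and a linear map $u$ is determined by an arbitrary choice of the vectors $u(1),\ u(x_i)\ (i\in V)$. Condition (R1) says that their Gram matrix has the form of $Y$ in (1). The inner products in (R2) are then $z_i-X_{ii}$ for a vertex, and

$$
X_{ij},\qquad z_i-X_{ij},\qquad 1-z_i-z_j+X_{ij}
$$

for an edge $(i,j)$ of $E$, $A$, $D$, respectively. They vanish exactly when the equations in (1) hold. ■

Similar vector forms appear in [11, Lemma 2.17] and [5, Proposition 3.7]. Viewing $Y$ as a bilinear form on functions is customary for moment matrices; see [8].

## 4 Proofs

Throughout this section $B$ is closed.

### 4.1 Raising One Literal

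**Lemma 4.1** *Let $u$ be a representation of $z$, let $a$ be a literal at $j$, and put*

$$
U=\operatorname{span}\{u(b)\mid b\sim a\}.
$$

*If $u(\bar a)\notin U$, then there is $z'\in\mathrm{GTH}(B)$ with $a(z')>a(z)$ and $z'_i=z_i$ for all $i\ne j$.*

**Proof :** Let $p$ be the orthogonal projection of $u(\bar a)$ onto $U$. Define a linear map $u'$ by

$$
u'(\bar a)=p,\qquad u'(1)=u(1),\qquad u'(x_i)=u(x_i)\quad(i\ne j).
$$

Only the conditions in (R2) that involve $a$ or $\bar a$ need checking.

- The vector $u'(a)=u(a)+(u(\bar a)-p)$ is a sum of two vectors orthogonal to $U$. So it is orthogonal to $u'(\bar a)=p$, and to $u'(b)=u(b)$ for every $b\sim a$.
- If $c\sim\bar a$, then by (T) $c$ conflicts with every $b\sim a$. So $u'(c)=u(c)$ is orthogonal to $U$, and hence to $u'(\bar a)=p$.

Thus $u'$ represents the point $z'$ with coordinates $z'_i=\langle u'(1),u'(x_i)\rangle$, which agrees with $z$ outside $j$. By (2),

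$$
\bar a(z')=\|p\|^2<\|u(\bar a)\|^2=\bar a(z). \qquad ■
$$

### 4.2 Proof of Theorem 3.1

A solution $z$ has the one-dimensional representation $u(g)=g(z)$. Since $\mathrm{GTH}(B)$ is convex, the first inclusion follows.

If $u$ represents a point $z$ and $K$ is a biclique, then (R1), (R2) and (2) give

$$
\|u(s_K)\|^2=1-2\sum_{a\in K}a(z)+\sum_{a\in K}a(z)=s_K(z).
\tag{3}
$$

Hence $s_K(z)\ge0$, which is the second inclusion. ■

### 4.3 Proof of Theorem 3.2

Take affinely independent points $z^1,\dots,z^n\in\mathrm{GTH}(B)$ at which $f$ vanishes, with representations $u^1,\dots,u^n$. Form the direct sum

$$
u(g)=\frac1{\sqrt n}\bigl(u^1(g),\dots,u^n(g)\bigr).
$$

Inner products under $u$ are the averages of those under the $u^k$. So $u$ represents the barycenter $z$ of the $z^k$, and $f(z)=0$. If $u(g)=0$, then every $u^k(g)$ is zero, and $g$ vanishes at every $z^k$ by (R1). These points affinely span the hyperplane $f=0$. Therefore

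$$
u(g)=0\ \Longrightarrow\ g\text{ is a scalar multiple of }f.
\tag{4}
$$

Let $C\neq\emptyset$ be the set of vertices $i$ such that $f$ depends on $x_i$. Choosing the literal $a_i$ at $i$ according to the sign of the coefficient of $x_i$, we can write

$$
f=\gamma-\sum_{i\in C}\alpha_ia_i\qquad\text{with all }\alpha_i>0.
\tag{5}
$$

Let $j\in C$. Starting from $z$, any increase of $a_j$ with the other coordinates fixed makes $f$ negative, and so leaves $\mathrm{GTH}(B)$. By Lemma 4.1, there are therefore scalars $\lambda_b$ with

$$
u(\bar a_j)=\sum_{b\sim a_j}\lambda_b\,u(b).
$$

By (4), the function $\bar a_j-\sum\lambda_b b$ is a multiple of $f$. None of the literals $b$ lies at $j$, so comparing coefficients of $x_j$ gives

$$
f=\alpha_j\Bigl(1-a_j-\sum_{b\sim a_j}\lambda_b\,b\Bigr).
\tag{6}
$$

For $i\in C\setminus\{j\}$, the variable $x_i$ must occur on the right of (6). Hence $i$ and $j$ are joined by an edge whose literal at $j$ is $a_j$. Exchanging $i$ and $j$, they are also joined by an edge whose literal at $i$ is $a_i$. By (S) this is the same edge, so $a_i\sim a_j$. Thus $K=\{a_i\mid i\in C\}$ is a biclique.

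Finally, by (S) there is a point of $R^V$ at which $a_j=1$ and $b=0$ for all $b\sim a_j$. At this point (5) equals $\gamma-\alpha_j$, while (6) equals $0$. So $\alpha_j=\gamma$ for every $j\in C$, which means that $f=\gamma s_K$ and $\gamma>0$. ■

### 4.4 Proof of Theorem 3.3

If $B$ is perfect, the three sets in Theorem 3.1 coincide, so $\mathrm{GTH}(B)$ is a polytope.

Now let $\mathrm{GTH}(B)$ be a polytope. It has dimension $n$ by Theorems 2.1 and 3.1, so it is described by its facet defining inequalities. Theorems 3.1 and 3.2 then give $\mathrm{GTH}(B)=\mathrm{QGSTAB}(B)$.

Let $z$ be a vertex of this polytope, with a representation $u$. Since $z$ is a vertex of $\mathrm{QGSTAB}(B)$, the functions $s_K$ with $s_K(z)=0$ span the $n$-dimensional space $\{g\in\mathcal L\mid g(z)=0\}$. By (3), $u$ maps each of them to zero. Hence $u$ also maps the function $x_i-z_i$ to zero, that is, $u(x_i)=z_i\,u(1)$. By (2),

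$$
z_i=\|u(x_i)\|^2=z_i^2\qquad(i\in V).
$$

So every vertex of $\mathrm{QGSTAB}(B)$ is a 0-1 point, and hence a solution. Therefore $\mathrm{QGSTAB}(B)=\mathrm{GSTAB}(B)$. ■

The vertex argument applies to any vertex of $\mathrm{QGSTAB}(B)$ that lies in $\mathrm{GTH}(B)$, so it also proves [5, Theorem 4.11]. That theorem is obtained in [5] by perturbing a quadratic inequality, a method used again in [1, Lemma 20]. We use instead the familiar fact that a tight clique inequality gives a linear relation among Gram vectors, and claim no novelty for this step. For related work in the undirected case, see [6, 13].

## 5 Conclusions

For closed bidirected graphs, we derived the facet theorem and the characterization of perfectness in [5] from one projection and one direct sum. The three kinds of edges are treated alike, so no reflection is needed. Apart from full-dimensionality, transitivity is used only once, to see that the projection in Lemma 4.1 preserves feasibility.

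A simple undirected graph $G$ is closed, and its biclique inequalities are the clique and nonnegativity inequalities. In this case (1) describes $\mathrm{TH}(G)$ [11], and the definition of perfectness above agrees with the usual one [3, 7]. The argument therefore also proves the original results (a) and (b) of [9] from the semidefinite description of $\mathrm{TH}(G)$, without its antiblocker or the complement of $G$.
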